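\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\tv}{\tilde v}
\newcommand{\tw}{\tilde\omega}
\newcommand{\hv}{\hat v}
\newcommand{\hw}{\hat\omega}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Fully distributed learning of a linearly parameterized nonlinear leader over directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Meng, Zhang and Lewis designed a fully distributed observer that learns the state and parameters of a nonlinear leader over a fixed undirected graph, and left directed graphs open. This paper solves the directed problem with a new observer that uses the same single relative measurement. The leader is bounded and linearly parameterized, with a locally Lipschitz regressor. On every fixed digraph rooted at the leader, the state estimates converge with bounded gains and without excitation. The same holds under arbitrary switching among rooted digraphs with uniform weight bounds, provided that the follower graphs are balanced or the regressor is real analytic or persistently exciting. In all these cases the parameter errors converge to vectors on which the filtered regressor has finite energy. No estimator can guarantee more once a class of vanishing disturbances is admitted. The observer is applied to multiple Euler--Lagrange systems.
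\end{abstract}

\section{Introduction}
In leader-following synchronization, a group of agents has to reproduce a motion that only some of them can sense. The leader is called knowledge-based \cite{WS06}, or uncertain, when no follower knows its parameters. A common solution equips each follower with an adaptive distributed observer and lets a local controller track the output of that observer.

For uncertain linear leaders this approach is well developed. Wang and Huang treated undirected graphs \cite{WH19} and acyclic digraphs \cite{WH21}. Wang, Zhang and Chen \cite{WZC} treated harmonic leaders on general fixed digraphs, with node weights computed from the whole graph and a sufficiently large gain. Liu, Wang and Huang \cite{LWH24} handled output measurements and jointly connected networks by first estimating the state and parameters of the leader and then distributing the estimates.

For nonlinear leaders $\dot v=\phi(v)\omega$, the closest result is Theorem~1 of Wang, Meng, Zhang and Lewis \cite{WMZL}. Each follower there measures one sum of relative state estimates. The design is fully distributed in the sense of \cite{LWDR15}: it uses no global information on the graph. The state estimates converge, and the parameters are learned under persistent excitation. However, the follower graph has to be fixed and undirected, and a gain function has to be matched to the growth of $\phi$. The conclusion of \cite{WMZL} poses the directed case as an open problem.

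The later nonlinear results that we know of do not settle this problem. The output-based observer in \cite{ADO} learns parameters over undirected graphs, while its version for strongly connected digraphs relies on neural network approximation. Wafi and Siami \cite{WaS26} and Wafi \cite{Wa26} allow nonsymmetric weights, but assume a globally Lipschitz nonlinearity, a stable linear part, and stability conditions that tie the graph to the leader. The continuous-time design \cite{Wa26} also needs two-way links between followers. Discontinuous feedback can track a leader with an unknown bounded input \cite{LLRX13}, but it lies outside the class of smooth observers sought in \cite{WMZL}.

The difficulty is that the Lyapunov function of \cite{WMZL} cancels the parameter error by means of the symmetry of the Laplacian. We move this cancellation inside each node, where the graph plays no role. For bounded leaders with a locally Lipschitz regressor, the contributions are as follows.
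\begin{enumerate}
\item All conclusions of \cite[Theorem~1]{WMZL} are obtained, by a new fully distributed observer, on every fixed digraph rooted at the leader. The observer is time invariant and as smooth as $\phi$, and one explicit gain function serves every $\phi$.
\item The same observer works on switching digraphs that are rooted at every instant and have uniform weight bounds. No dwell time is needed. Here we require one of two extra conditions. The first covers balanced follower graphs. The second covers undisturbed leaders whose regressor is real analytic or persistently exciting.
\item In these settings, persistent excitation is replaced as the condition for learning by the divergence of one integral in each parameter direction. The observer tolerates a class of vanishing disturbances, and within that class the new condition is necessary for any estimator.
\end{enumerate}
The communication is the same as in \cite{WMZL}. The price is a larger internal state at each node.

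Section~\ref{s2} states the problem. Section~\ref{s3} presents and analyzes the observer. Section~\ref{s4} applies it to Euler--Lagrange systems, Section~\ref{s5} gives an example, and Section~\ref{s6} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\otimes$ is the Kronecker product, and $\col$ stacks vectors. We write $L^p$ for $L^p[0,\infty)$ and
\[
\F[f](t)=\int_0^t e^{-(t-s)}f(s)\,ds .
\]
This filter satisfies $\|\F[f]\|^2\le\F[\|f\|^2]$. It preserves boundedness, square integrability and convergence to zero. Differential equations and inequalities hold almost everywhere, and the limit of a derivative means the limit of the corresponding right-hand side.

\section{Preliminaries and problem formulation}\label{s2}
\subsection{Graph theory}
Nodes $1,\dots,N$ are the followers and node $N+1$ is the leader. The edge from node $j$ to follower $i$ has a measurable weight $a_{ij}(t)\ge0$, with $a_{ii}=0$. Define $H(t)\in\R^{N\times N}$ by $H_{ii}=\sum_{j=1}^{N+1}a_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$.

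\begin{ass}\label{a1}
There are constants $\underline a,\bar a>0$ such that, at every $t\geq0$ and for every follower $i$, $\sum_j a_{ij}(t)\le\bar a$ and there is a directed path from the leader to $i$ whose edges have weight at least $\underline a$.
\end{ass}

The followers do not know $N$, $\underline a$ or $\bar a$. For a fixed graph, Assumption~\ref{a1} only asks for a spanning tree rooted at the leader. The first of our two alternative conditions concerns the network.

\medskip\noindent
\textbf{Condition (A).} There is a constant matrix $D=\diag(\delta_1,\dots,\delta_N)>0$ such that $DH(t)+H^T(t)D\ge I_N$ for all $t\geq0$.
\medskip

Under Assumption~\ref{a1}, (A) holds for \emph{every fixed digraph}. Indeed, $H$ is then a nonsingular M-matrix, and every such matrix admits a positive diagonal $D$ with $DH+H^TD>0$ \cite[Theorem~6.2.3]{BP94}. Condition (A) also holds, with $D$ a multiple of $I_N$, if the follower graph is balanced at all times, that is, $\sum_{j\le N}a_{ij}=\sum_{j\le N}a_{ji}$. In that case the Cauchy--Schwarz inequality along a path from the leader gives
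\[
x^THx=\sum_{i}a_{i,N+1}x_i^2+\frac12\sum_{i,j\le N}a_{ij}(x_i-x_j)^2\ge\frac{\underline a}{2N}\max_i x_i^2 .
\]

\subsection{Problem formulation}
The leader is
\begin{equation}\label{leader}
\dot v=\phi(v)\omega+d(t),\qquad q_{N+1}=Ev,
\end{equation}
where $v\in\R^m$. The regressor $\phi:\R^m\to\R^{m\times l}$ and the matrix $E\in\R^{n\times m}$ are known. The parameter $\omega\in\R^l$ and the disturbance $d$ are unknown. The model of \cite{WMZL} is the case $d=0$.

\begin{ass}\label{a2}
The function $\phi$ is locally Lipschitz and $v(t)$ is bounded on $[0,\infty)$. The disturbance $d$ is continuous, $d(t)\to0$, and $\nu:=\F[d]\in L^2$.
\end{ass}

It follows that $\phi(v(t))$ is bounded and Lipschitz in $t$, and that the filtered regressor $\Phi:=\F[\phi(v)]$ is bounded.

\begin{prob}\label{p1}
Design for each follower a time-invariant observer, as smooth as $\phi$ and independent of the network, of $\omega$ and of any bound on $v$. It produces estimates $\hv_i$ and $\hw_i$ from the single input
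\begin{equation}\label{z}
z_i=\sum_{j=1}^{N+1}a_{ij}(t)(\hv_j-\hv_i),\qquad \hv_{N+1}=v .
\end{equation}
Its states must be bounded, $\hv_i-v$ must tend to zero, and $\hw_i$ must tend to $\omega$ under a suitable excitation condition.
\end{prob}

\begin{defi}
The signal $\phi^T(v)$ is \emph{persistently exciting} (PE) if there are $\epsilon,T_0>0$ such that $\int_{t-T_0}^{t}\phi^T(v)\phi(v)\,ds\ge\epsilon I_l$ for all large $t$. The \emph{finite-energy subspace} of the leader is
\[
\Sp=\{\theta\in\R^l:\ \Phi\theta\in L^2\}.
\]
\end{defi}

The second alternative condition concerns only the leader.

\medskip\noindent
\textbf{Condition (B).} The disturbance $d$ is in $L^2$, and there are $C,T>0$ such that
\begin{equation}\label{B}
\|\phi(v(t))\theta\|^2\le C\int_{t-T}^t\|\Phi(s)\theta\|^2ds\qquad\text{for all }t\ge T,\ \theta\in\R^l .
\end{equation}

Integrating \eqref{B} shows that under (B) we have $\Sp=\{\theta:\phi(v)\theta\in L^2\}$. The next lemma gives two cases in which \eqref{B} holds. The second needs no excitation and includes all polynomial leaders. Its proof uses an ascending chain of Lie derivatives, a classical device; see, e.g., \cite{NY99}.

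\begin{lem}\label{l1}
Let Assumption~\ref{a2} hold.
\begin{enumerate}
\item[(i)] If $\phi^T(v)$ is PE, then so is $\Phi^T$, inequality \eqref{B} holds, and $\Sp=\{0\}$.
\item[(ii)] If $\phi$ is real analytic and $d=0$, then (B) holds.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Suppose that $\Phi^T$ is not PE with the window $T_0$ of $\phi^T(v)$. Then there are $t_k\to\infty$ and unit vectors $\theta_k$ such that $y_k(s)=\Phi(t_k+s)\theta_k$ tends to zero in $L^2[-T_0,0]$. We have $\dot y_k+y_k=\phi(v(t_k+s))\theta_k$, so $y_k$ and $\dot y_k$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$, and its limit is zero. Along it, $\phi(v(t_k+s))\theta_k\to0$ uniformly, which contradicts PE. Hence $\Phi^T$ is PE. This gives $\Sp=\{0\}$ and, since $\phi(v)$ is bounded, \eqref{B} for large $C$ and $T$.

(ii) Let $L$ be the Lie derivative along $x\mapsto\phi(x)\omega$, and let $\mathbb V$ be the closure of the trajectory. The ring $\mathcal O_x$ of germs of real analytic functions at $x$ is Noetherian \cite{Na66}. So the submodules of $\mathcal O_x^{\,l}$ generated by the rows of $\phi,L\phi,\dots,L^{p-1}\phi$ stop growing at some $p\ge1$. Near $x$ we then have $L^p\phi=\sum_{j<p}A_jL^j\phi$ with analytic matrices $A_j$. Applying $L$ gives an identity of this form for every larger $p$, on the same neighborhood. As $\mathbb V$ is compact, there are $p$ and $c$ such that
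\[
\|L^p\phi(x)\theta\|\le c\sum_{j<p}\|L^j\phi(x)\theta\|\qquad\text{for all }x\in\mathbb V,\ \theta\in\R^l .
\]
Put $y=\Phi\theta$ and $Z=\col(y,\dot y,\dots,y^{(p)})$. Since $y^{(j+1)}+y^{(j)}=L^j\phi(v)\theta$, we get $\|\dot Z\|\le c'\|Z\|$, with $c'$ independent of $t$ and $\theta$.

There is a constant $C'$ such that every $C^{p+1}$ function $y$ on $[0,1]$ with $\|\dot Z\|\le c'\|Z\|$ satisfies $\|Z(1)\|^2\le C'\int_0^1\|y\|^2$. Otherwise there is a sequence of such functions with $\|Z_k(1)\|=1$ and $y_k\to0$ in $L^2[0,1]$. By Gronwall's inequality the $Z_k$ are uniformly bounded and uniformly Lipschitz. A subsequence of $y_k$ therefore tends to zero in $C^p$, which contradicts $\|Z_k(1)\|=1$. Applying this bound on $[t-1,t]$ and using $\phi(v)\theta=\dot y+y$ gives \eqref{B} with $T=1$.
\end{proof}

\section{Learning-based distributed observer design}\label{s3}
\subsection{Observer design}
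Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. Let $\rho:(0,\infty)\to(0,\infty)$ be smooth and nondecreasing, with
\begin{equation}\label{rho}
\lim_{s\to\infty}\rho(s)/s^q=\infty\quad\text{for every }q>0 .
\end{equation}
For instance, $\rho(s)=e^{s}$ may always be used. Follower $i$ runs
\begin{subequations}\label{obs}
\begin{align}
\dot{\hv}_i&=\phi_i\hw_i+\Phi_i\dot{\hw}_i+\rho_iz_i,\label{ov}\\
\dot{\hw}_i&=P_i\Phi_i^T(z_i+\mu_i\zeta_i),\label{ow}\\
\dot\Phi_i&=-\Phi_i+\phi_i,\qquad \dot\zeta_i=-\zeta_i+\rho_iz_i,\label{of}\\
\dot P_i&=\beta_iP_i-\mu_iP_i\Phi_i^T\Phi_iP_i,\label{oP}\\
\dot\kappa_i&=\|z_i\|^2+\mu_i\|\zeta_i\|^2+\chi_i,\label{ok}
\end{align}
\end{subequations}
where $\Phi_i\in\R^{m\times l}$, $\zeta_i\in\R^m$, $P_i=P_i^T\in\R^{l\times l}$, $\kappa_i\in\R$, and
\begin{gather*}
\rho_i=\rho(\kappa_i),\qquad \mu_i=\kappa_i^{-3},\qquad \beta_i=1-\tr P_i,\\
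\chi_i=\chi\Big(\frac{\|\phi(\hv_i)\|^2+\|\hw_i\|^2}{\kappa_i^2}\Big),\qquad \phi_i=(1-\chi_i)\phi(\hv_i).
\end{gather*}
In \eqref{ov}, $\dot{\hw}_i$ stands for the right-hand side of \eqref{ow}. The gains are initialized with
\begin{equation}\label{init}
\kappa_i(0)\ge1,\qquad P_i(0)>0,\qquad \tr P_i(0)\le1 .
\end{equation}
All other initial values are arbitrary.

\begin{rem}
The components of \eqref{obs} come from centralized adaptive control. The filter $\Phi_i$ and the term $\Phi_i\dot{\hw}_i$ are taken from adaptive observers \cite{Kr77,MT92,Zh02}. Equations \eqref{ow} and \eqref{oP} are a variant of the composite adaptation with bounded-gain forgetting of Slotine and Li \cite{SL89}. The growing cutoff resembles the expanding truncations of \cite{CZ86}, and node-wise adaptive gains are used in \cite{LWDR15,WMZL}. Here these components are scaled by one gain $\kappa_i$, so that each node becomes nearly passive from $z_i$ to $\hv_i-v$ as $\kappa_i$ grows, whatever its neighbors do.
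\end{rem}

\subsection{Convergence analysis}
Assumptions~\ref{a1} and \ref{a2} and \eqref{init} are in force throughout this subsection. The right-hand side of \eqref{obs} is measurable in $t$ and locally Lipschitz in the state, uniformly in $t$. Hence there is a unique solution on a maximal interval $[0,t_f)$. Each $\kappa_i$ is nondecreasing, so $\kappa_i\ge1$.

The letter $c$ denotes constants that are independent of $t$. They may change from line to line and may depend on the initial state. The constants $c_0,c_1,c_2$ do not depend on the initial state of the observer.

Let $\tv_i=\hv_i-v$, $\tw_i=\hw_i-\omega$, $\tv=\col(\tv_1,\dots,\tv_N)$ and $\Delta_i=\phi_i-\phi(v)$. Then
\begin{equation}\label{zH}
\col(z_1,\dots,z_N)=-(H(t)\otimes I_m)\tv,\qquad \|z_i\|\le2\bar a\|\tv\|,
\end{equation}
and
\begin{equation}\label{err}
\dot{\tv}_i=\rho_iz_i+u_i,\qquad u_i=\phi(v)\tw_i+\Delta_i\hw_i+\Phi_i\dot{\hw}_i-d .
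\end{equation}
The next two lemmas concern a single node.

\begin{lem}\label{l2}
On $[0,t_f)$ we have $0<P_i\le I_l$, $0\le\beta_i<1$, and
\begin{equation}\label{bounds}
\|\Phi_i\|\le c\kappa_i,\qquad \|\hw_i\|\le c\kappa_i^2,\qquad \|\Delta_i\|\le c_0(\kappa_i\|\tv_i\|+\chi_i).
\end{equation}
Moreover, with $Q_i=P_i^{-1}$,
\begin{equation}\label{Qb}
\dot Q_i=-\beta_iQ_i+\mu_i\Phi_i^T\Phi_i,\qquad \dot\beta_i\ge-\beta_i+\mu_i\|\Phi_iP_i\|^2 .
\end{equation}
\end{lem}

\begin{proof}
The solution of the linear equation in \eqref{Qb} that starts at $P_i(0)^{-1}$ is positive definite, and its inverse solves \eqref{oP}. By uniqueness this inverse is $P_i$. Taking the trace in \eqref{oP} gives $\dot\beta_i=-(1-\beta_i)\beta_i+\mu_i\|\Phi_iP_i\|^2$. Since $\beta_i(0)\ge0$, we get $\beta_i\ge0$. The bounds on $P_i$ and $\beta_i$ and the inequality in \eqref{Qb} follow.

The cutoff ensures $\|\phi_i\|\le\sqrt2\kappa_i$. As $\kappa_i$ is nondecreasing, $\|\Phi_i\|\le\|\Phi_i(0)\|+\sqrt2\kappa_i\le c\kappa_i$.

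If $\|\hw_i\|\ge\sqrt2\kappa_i$, then $\chi_i=1$, so $\|z_i\|+\mu_i\|\zeta_i\|\le\dot\kappa_i$ and $\|\dot{\hw}_i\|\le c\kappa_i\dot\kappa_i$. Let $c'=\max\{c/2,\sqrt2,\|\hw_i(0)\|\}$. The function $\|\hw_i\|-c'\kappa_i^2$ is nonpositive at $t=0$ and nonincreasing wherever it is positive. It therefore stays nonpositive.

Finally, $\Delta_i=(1-\chi_i)(\phi(\hv_i)-\phi(v))-\chi_i\phi(v)$. If $\|\tv_i\|\le1$, the bound on $\Delta_i$ follows because $v$ is bounded and $\phi$ is Lipschitz on bounded sets. If $\|\tv_i\|>1$, it follows from $\|\Delta_i\|\le\sqrt2\kappa_i+\sup_t\|\phi(v(t))\|$.
\end{proof}

Define
\begin{gather*}
w_i=\Phi_i\tw_i,\qquad \eta_i=\tv_i+\nu-w_i,\qquad \xi_i=\eta_i-\zeta_i,\qquad U_i=\tw_i^TQ_i\tw_i\ge\|\tw_i\|^2,\\
V_i=U_i+\frac{\|\eta_i\|^2}{\rho_i}+3\mu_i\|\xi_i\|^2,\qquad
R_i=\beta_iU_i+\frac{\|\eta_i\|^2}{\rho_i}+\mu_i\big(\|\zeta_i\|^2+\|\xi_i\|^2\big).
\end{gather*}

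\begin{lem}\label{l3}
On $[0,t_f)$,
\begin{equation}\label{diss}
\dot V_i+R_i\le 2z_i^T(\tv_i+\nu)+c_1\Big(\frac{\|\tv_i\|^2}{\kappa_i}+\mu_i\chi_i+\|\nu\|^2\Big).
\end{equation}
Consequently, with $J(t)=\int_0^t\|\tv\|^2ds$,
\begin{equation}\label{int}
V_i(t)+\int_0^tR_i\,ds\le c\,(1+J(t)).
\end{equation}
\end{lem}

\begin{proof}
We have $\dot w_i+w_i=\phi_i\tw_i+\Phi_i\dot{\hw}_i$ and $d=\dot\nu+\nu$. Hence \eqref{leader} and \eqref{ov} give
\[
\dot{\tv}_i=\dot w_i+w_i+\Delta_i\omega+\rho_iz_i-\dot\nu-\nu .
\]
With $g_i=\tv_i+\Delta_i\omega$, this yields
\[
\dot\eta_i=-\eta_i+g_i+\rho_iz_i,\qquad \dot\xi_i=-\xi_i+g_i .
\]
Both $1/\rho_i$ and $\mu_i$ are nonincreasing, so
\begin{equation}\label{etaxi}
\frac{d}{dt}\frac{\|\eta_i\|^2}{\rho_i}\le2z_i^T\eta_i+\frac{\|g_i\|^2-\|\eta_i\|^2}{\rho_i},\qquad
\frac{d}{dt}\big(\mu_i\|\xi_i\|^2\big)\le\mu_i\big(\|g_i\|^2-\|\xi_i\|^2\big).
\end{equation}
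By \eqref{ow} and \eqref{Qb},
\begin{equation}\label{U}
\dot U_i=-\beta_iU_i+2z_i^Tw_i+\mu_i\big(\|w_i+\zeta_i\|^2-\|\zeta_i\|^2\big).
\end{equation}
Now $w_i+\eta_i=\tv_i+\nu$ and $w_i+\zeta_i=\tv_i+\nu-\xi_i$. Combining \eqref{etaxi} and \eqref{U} gives
\[
\dot V_i+R_i\le2z_i^T(\tv_i+\nu)+2\mu_i\|\tv_i+\nu\|^2+(3\mu_i+1/\rho_i)\|g_i\|^2 .
\]
By \eqref{rho}, $1/\rho_i$ is at most a constant times $\mu_i$. By the last bound in \eqref{bounds}, $\|g_i\|^2$ is at most a constant times $\kappa_i^2\|\tv_i\|^2+\chi_i$. This proves \eqref{diss}. Since $\chi_i\le\dot\kappa_i$,
\begin{equation}\label{chi}
\int_0^t\mu_i\chi_i\,ds\le\int_0^t\kappa_i^{-2}\chi_i\,ds\le\int_1^\infty\frac{ds}{s^2}=1 .
\end{equation}
Integrating \eqref{diss} and using \eqref{zH}, \eqref{chi} and $\nu\in L^2$ gives \eqref{int}.
\end{proof}

The next lemma replaces (A) on general switching networks. It allows the node gains to be of very different sizes. Its Lyapunov function smooths a maximum by a logarithmic barrier, a device familiar from convex optimization \cite{GK96}.

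\begin{lem}\label{l4}
There are $k_0,c_2>0$, depending only on $N$, $\underline a$ and $\bar a$, with the following property. Suppose that $\dot{\tv}_i=k_iz_i+f_i$, $i=1,\dots,N$, on some interval, where the $k_i(t)\ge k_0$ are locally Lipschitz and nondecreasing. Then there is a locally absolutely continuous function $W(t)$ on that interval such that
\begin{equation}\label{W}
\frac{\|\tv\|^2}{N}\le W\le7\|\tv\|^2,\qquad \dot W\le-\|\tv\|^2+c_2\sum_{i=1}^Nk_i^{-1/N}\|f_i\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $c_2=32N/\underline a$, and choose $k_0\ge N$ with $\frac{\underline a}{2}(2k_0/N)^{1/N}\ge N\bar a+N$. Then $\sum_i1/k_i\le1$. Put $x_i=\|\tv_i\|$, $x_{N+1}=0$ and $X=\max_ix_i$. We have
\begin{equation}\label{x}
\dot x_i\le k_i\sum_{j=1}^{N+1}a_{ij}(x_j-x_i)+\|f_i\| .
\end{equation}
For $r>X>0$ define
\[
\sigma_i=\frac{r}{r-x_i}\ge1,\qquad \Lambda(r,x,k)=r^2\Big(1+\sum_{i=1}^N\frac{\ln\sigma_i}{k_i}\Big),\qquad W=\min_{r>X}\Lambda(r,x,k),
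\]
and put $W=0$ if $X=0$. The minimum exists because $\Lambda\to\infty$ as $r\downarrow X$ and as $r\to\infty$. Taking $r=2X$ shows that $X^2\le W\le4(1+\ln2)X^2\le7X^2$. This proves the first part of \eqref{W}.

From now on let $r$ be a minimizer. The equation $\partial\Lambda/\partial r=0$ reads
\[
\sum_{i=1}^N\frac{\sigma_i-1-2\ln\sigma_i}{k_i}=2 .
\]
For $s\ge1$ we have $s/2-2\le s-1-2\ln s\le s$. Hence $2\le\sum_i\sigma_i/k_i\le8$, and so
\begin{equation}\label{sig}
\sigma_i\le8k_i,\qquad \bar\sigma:=\max_i\sigma_i\ge2k_0/N .
\end{equation}
In particular, for $k$ in a bounded set, $r/X$ lies in a fixed interval $[\lambda_0,3]$ with $\lambda_0>1$. Thus $W=X^2\min_{\lambda\in[\lambda_0,3]}\Lambda(\lambda,x/X,k)$, where the minimum is a bounded Lipschitz function of $(x/X,k)$. It follows that $W$ is Lipschitz on bounded sets of $(x,k)$, and hence locally absolutely continuous in $t$.

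Consider an interior time at which $W$, $x$ and $k$ are differentiable and \eqref{x} holds. If $X=0$, then $\dot W=0$ and \eqref{W} holds. If $X>0$, keep $r$ fixed. The function $\Lambda(r,x(\cdot),k(\cdot))$ majorizes $W$ nearby and equals it at this time, so the two have the same derivative. Using $\dot k_i\ge0$, \eqref{x} and $x_j-x_i=r(1/\sigma_i-1/\sigma_j)$, with $\sigma_{N+1}=1$, we get
\[
\dot W\le r\sum_i\frac{\sigma_i\dot x_i}{k_i}\le r^2\sum_{i,j}a_{ij}\Big(1-\frac{\sigma_i}{\sigma_j}\Big)+\sum_i\frac{r\sigma_i\|f_i\|}{k_i}.
\]
By Assumption~\ref{a1}, a path of at most $N$ edges, each of weight at least $\underline a$, leads from the leader to a node at which $\bar\sigma$ is attained. The ratios $\sigma_i/\sigma_j$ along this path have product $\bar\sigma$, so one of them is at least $\bar\sigma^{1/N}$. The double sum is therefore at most $N\bar a-\underline a\bar\sigma^{1/N}$. By Young's inequality and \eqref{sig},
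\[
\frac{r\sigma_i\|f_i\|}{k_i}\le\frac{\underline a}{2N}r^2\sigma_i^{1/N}+\frac{N}{2\underline a}\frac{\sigma_i^{2-1/N}}{k_i^2}\|f_i\|^2
\le\frac{\underline a}{2N}r^2\bar\sigma^{1/N}+c_2k_i^{-1/N}\|f_i\|^2 .
\]
Hence $\dot W\le(N\bar a-\frac{\underline a}2\bar\sigma^{1/N})r^2+c_2\sum_ik_i^{-1/N}\|f_i\|^2$. By \eqref{sig} and the choice of $k_0$, the first term is at most $-Nr^2\le-\|\tv\|^2$.
\end{proof}

We can now state the main result.

\begin{thm}\label{t1}
Let Assumptions~\ref{a1} and \ref{a2} hold, together with at least one of (A) and (B). For every initial state satisfying \eqref{init}, the observer \eqref{obs} has the following properties for $i=1,\dots,N$.
\begin{enumerate}
\item[(i)] The solution exists and is bounded on $[0,\infty)$, $\kappa_i$ has a finite limit, $\tv_i\in L^2$, and
\[
\tv_i\to0,\qquad \dot{\tv}_i\to0,\qquad \dot{\tw}_i\to0,\qquad \phi(\hv_i)\tw_i\to0\qquad\text{as }t\to\infty .
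\]
\item[(ii)] The error $\tw_i(t)$ converges to a vector in $\Sp$. In particular, $\hw_i(t)\to\omega$ if
\begin{equation}\label{exc}
\int_0^\infty\|\Phi(t)\theta\|^2dt=\infty\quad\text{for every }\theta\ne0 ,
\end{equation}
and \eqref{exc} holds whenever $\phi^T(v)$ is PE.
\item[(iii)] Suppose that $d=0$ and $\phi^T(v)$ is PE. There is a number $\kappa^*$, depending only on the leader and its trajectory, $\rho$, $N$, $\underline a$ and $\bar a$, such that $\tv_i$ and $\tw_i$ decay exponentially whenever $\lim_{t\to\infty}\kappa_j(t)>\kappa^*$ for all $j$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show, separately under each condition, that $J$ is bounded on $[0,t_f)$.

\emph{Step 1: $J$ is bounded under (A).} We use the distinction between bounded and unbounded gains from high-gain adaptive control \cite{Il93}, and then add the node inequalities with diagonal weights as in \cite{MH78}. We claim that for every $i$ and every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that
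\begin{equation}\label{pass}
-2\int_0^tz_i^T\tv_i\,ds\le c_\varepsilon+\varepsilon J(t),\qquad 0\le t<t_f .
\end{equation}
If $\kappa_i$ is bounded, then $\int_0^{t_f}\|z_i\|^2<\infty$ by \eqref{ok}, and \eqref{pass} follows from Young's inequality. If $\kappa_i$ is unbounded, choose $t_1<t_f$ with $c_1/\kappa_i(t_1)\le\varepsilon/2$. By \eqref{zH} and \eqref{diss}, on $[t_1,t_f)$,
\[
-2z_i^T\tv_i\le-\dot V_i+\varepsilon\|\tv\|^2+c_1\mu_i\chi_i+(c_1+8\bar a^2/\varepsilon)\|\nu\|^2 .
\]
Integrate this and use $V_i\ge0$, \eqref{chi} and $\nu\in L^2$. The interval $[0,t_1]$ contributes a constant, so \eqref{pass} holds.

By (A) and \eqref{zH}, $\|\tv\|^2\le-2\sum_i\delta_iz_i^T\tv_i$. Taking $\varepsilon=1/(2\sum_i\delta_i)$ in \eqref{pass} gives $J(t)\le c+J(t)/2$.

\emph{Step 2: $J$ is bounded under (B).} Fix $i$. Call a signal $f$ \emph{dominated} if there are $q,c\ge0$ such that
\[
\int_0^t\kappa_i^{-q}\|f\|^2ds\le c\,(1+J(t)),\qquad 0\le t<t_f .
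\]
Sums of dominated signals are dominated. So are their products with factors that are bounded by a constant times a power of $\kappa_i$. Also, $f$ is dominated if $\|f\|^2\le c\,\F[\|h\|^2]$ for a dominated $h$. Indeed, since $\kappa_i$ is nondecreasing, Fubini's theorem gives $\int_0^t\kappa_i^{-q}\F[\|h\|^2]\le\int_0^t\kappa_i^{-q}\|h\|^2$.

The signals $\tv_i$, $z_i$ and all $L^2$ signals are dominated. So is $\chi_i$ by \eqref{chi}, and so are $\zeta_i$ and $\xi_i$ by \eqref{int}. Lemma~\ref{l2} now shows, in this order, that the following signals are dominated:
\begin{gather*}
\Delta_i,\qquad w_i=\tv_i+\nu-\xi_i-\zeta_i,\qquad \dot{\hw}_i=P_i\Phi_i^T(z_i+\mu_i\zeta_i),\\
\Phi_i-\Phi=e^{-t}\Phi_i(0)+\F[\Delta_i],\qquad \Phi\tw_i=w_i-(\Phi_i-\Phi)\tw_i .
\end{gather*}
For $t\ge T$ and $s\in[t-T,t]$, the boundedness of $\Phi$ gives
\[
\|\Phi(s)\tw_i(t)\|^2\le2\|\Phi(s)\tw_i(s)\|^2+c\int_{t-T}^t\|\dot{\hw}_i\|^2 .
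\]
Applying \eqref{B} with $\theta=\tw_i(t)$, we obtain
\[
\|\phi(v(t))\tw_i(t)\|^2\le c\,\F\big[\|\Phi\tw_i\|^2+\|\dot{\hw}_i\|^2\big](t),\qquad t\ge T .
\]
For $t<T$ the left-hand side is at most $c\kappa_i^4$. Hence $\phi(v)\tw_i$ is dominated. Since $d\in L^2$, the input $u_i$ in \eqref{err} is dominated too. Fix one exponent $q$ that works for $u_1,\dots,u_N$.

Let $K\ge k_0$ be a constant, used only in the analysis. By \eqref{err}, Lemma~\ref{l4} applies with $k_i=\rho_i+K$ and $f_i=u_i-Kz_i$. By \eqref{ok} and \eqref{rho},
\[
\int_0^tk_i^{-1/N}\|z_i\|^2ds\le\int_1^\infty\rho(s)^{-1/N}ds<\infty .
\]
Moreover, $k_i^{-1/N}\le\varepsilon_K\kappa_i^{-q}$, where $\varepsilon_K=\sup_{s\ge1}s^q(\rho(s)+K)^{-1/N}$. Integrating \eqref{W} gives
\[
J(t)\le7\|\tv(0)\|^2+cK^2+c\,\varepsilon_K(1+J(t)),
\]
with $c$ independent of $K$. By \eqref{rho}, $\varepsilon_K\to0$ as $K\to\infty$. Choosing $K$ with $c\,\varepsilon_K\le1/2$ shows that $J$ is bounded.

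\emph{Step 3: proof of (i).} By \eqref{int}, $V_i$ is bounded and $R_i$ is integrable on $[0,t_f)$. In particular, $\hw_i$ is bounded. Let
\[
\bar\kappa^2=\sup_{t<t_f}\|\hw_i(t)\|^2+\sup\{\|\phi(v(t)+x)\|^2:\ t\ge0,\ \|x\|\le1\}.
\]
Whenever $\kappa_i\ge\bar\kappa$, we have $\chi_i=0$ if $\|\tv_i\|\le1$, and hence $\chi_i\le\|\tv_i\|^2$. At such times $\dot\kappa_i\le c\|\tv\|^2+R_i$, and the right-hand side is integrable. So $\kappa_i$ is bounded. It follows that $\Phi_i$, $w_i$, $\eta_i$ and $\xi_i$ are bounded, and so are $\zeta_i=\eta_i-\xi_i$ and $\tv_i=\eta_i+w_i-\nu$. The whole state is bounded. Therefore $t_f=\infty$, the state is Lipschitz in $t$, and the monotone function $\kappa_i$ converges.

The signals $\tv_i$, $\eta_i$, $\zeta_i$, $w_i$ and $\chi_i$ are now in $L^2$ and Lipschitz, so they tend to zero by Barbalat's lemma. By \eqref{ow}, \eqref{zH} and \eqref{bounds}, the signals $z_i$, $\dot{\hw}_i$, $\Delta_i$ and $\Phi_i-\Phi=e^{-t}\Phi_i(0)+\F[\Delta_i]$ are in $L^2$ and tend to zero as well. The identity
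\[
\phi(v)\tw_i=\dot w_i+w_i-\Delta_i\tw_i-\Phi_i\dot{\hw}_i
\]
shows that $\int_t^{t+h}\phi(v)\tw_i\,ds\to0$ for every fixed $h>0$. Since $\phi(v)\tw_i$ is Lipschitz in $t$, this gives $\limsup_{t\to\infty}\|\phi(v)\tw_i\|\le ch$, with $c$ independent of $h$. Thus $\phi(v)\tw_i\to0$, and so $\phi(\hv_i)\tw_i\to0$. Finally, $\dot{\tv}_i\to0$ by \eqref{err}.

\emph{Step 4: proof of (ii).} By \eqref{U} and Step~3, $\dot U_i=-\beta_iU_i+h_i$ with $h_i\in L^1$. If $\int_0^\infty\beta_i=\infty$, then variation of constants and dominated convergence give $U_i\to0$. Hence $\tw_i\to0\in\Sp$.

Suppose instead that $\int_0^\infty\beta_i<\infty$. Recall that $\mu_i$ is bounded away from zero. Integrating the inequality in \eqref{Qb} gives $\Phi_iP_i\in L^2$. By \eqref{ow}, $\dot{\hw}_i\in L^1$, so $\tw_i$ has a limit $\theta_i$. The equation in \eqref{Qb} gives $\int_0^t\Phi_i^T\Phi_i\,ds\le cQ_i(t)$. Thus, for $\tau\le t$,
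\[
\int_0^\tau\|\Phi_i(s)\tw_i(t)\|^2ds\le c\sup_{s\ge0}U_i(s)<\infty .
\]
Letting $t\to\infty$ and then $\tau\to\infty$ shows that $\Phi_i\theta_i\in L^2$. Since $\Phi_i-\Phi\in L^2$, we conclude that $\theta_i\in\Sp$. Condition \eqref{exc} says that $\Sp=\{0\}$, and PE implies this by Lemma~\ref{l1}.

\emph{Step 5: proof of (iii).} In this step all inequalities hold for sufficiently large $t$, and the positive constants $b_j$ depend only on the data listed in (iii). We know that $\tv_i$, $\tw_i$ and $\Phi_i-\Phi$ tend to zero. Hence $\|\Phi_i\|+\|\phi(\hv_i)\|+\|\hw_i\|\le b_1$ and, by Lemma~\ref{l1}, $\int_{t-T_0}^t\Phi_i^T\Phi_i\,ds\ge b_2I_l$. Take $\kappa^*\ge b_1$ with $\rho(\kappa^*)\ge k_0$. Then $\chi_i=0$ and $\|\Delta_i\|\le b_3\|\tv_i\|$.

We bound $\beta_i$ from below. By \eqref{Qb}, $\beta_i(s)\le e^{T_0}\beta_i(t)$ for $s\in[t-T_0,t]$, and
\[
\mu_i(t)\int_{t-T_0}^t\|\Phi_iP_i\|^2ds\le\int_{t-T_0}^t\mu_i\|\Phi_iP_i\|^2ds\le e^{T_0}\beta_i(t).
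\]
Since $\|\dot P_i\|\le\beta_i+\mu_i\|\Phi_iP_i\|^2$, we also have $\|P_i(s)-P_i(t)\|\le b_4\beta_i(t)$ for these $s$. Therefore
\[
\frac{b_2}{l}(1-\beta_i(t))^2\le b_2\|P_i(t)\|^2\le\int_{t-T_0}^t\|\Phi_i(s)P_i(t)\|^2ds\le b_5\frac{\beta_i(t)}{\mu_i(t)} .
\]
Treating $\beta_i\ge1/2$ and $\beta_i<1/2$ separately gives $\beta_i\ge b_6\mu_i$.

It follows from \eqref{ow}, \eqref{err} and \eqref{diss} that
\[
\|u_i\|^2\le b_7\big(\|\tv\|^2+\kappa_i^3R_i\big),\qquad \dot V_i\le b_8\|\tv\|^2-R_i .
\]
Let $\gamma=1/(4Nb_8)$. By \eqref{rho}, we can enlarge $\kappa^*$ so that $c_2b_7s^3\rho(s)^{-1/N}\le\min\{1/(4N),\gamma/2\}$ for all $s\ge\kappa^*$. Apply Lemma~\ref{l4} with $k_i=\rho_i$ and $f_i=u_i$. Then $\mathcal V=W+\gamma\sum_iV_i$ satisfies
\[
\dot{\mathcal V}\le-\frac12\|\tv\|^2-\frac\gamma2\sum_iR_i .
\]
We have $W\le7\|\tv\|^2$ and $R_i\ge\min\{b_6\inf_t\mu_i(t),1/3\}V_i$, where the infimum is positive. Hence $\mathcal V$ decays exponentially, and so do $\tv_i$ and $\tw_i$.
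\end{proof}

\begin{rem}
The setting of \cite[Theorem~1]{WMZL} satisfies (A) with $d=0$, so parts (i) and (ii) contain all its conclusions. We make no claim about the behavior of the original observer of \cite{WMZL} on digraphs. Under (A), the proofs of (i) and (ii) use \eqref{rho} only to bound $s^3/\rho(s)$ for $s\ge1$, so the milder choice $\rho(s)=s^3$ suffices. Unlike (i) and (ii), part (iii) involves a threshold that depends on global data.
\end{rem}

Part (ii) cannot be improved for the class of leaders in Theorem~\ref{t1}.

\begin{prop}\label{pr}
Let the leader satisfy Assumption~\ref{a2}, and let $\theta\in\Sp$. Then the same trajectory $v$ solves \eqref{leader} with parameter $\omega+\theta$ and disturbance $d-\phi(v)\theta$. This second leader satisfies Assumption~\ref{a2}, and it satisfies (B) if the first one does. Consequently, if \eqref{exc} fails, no estimator based on $\phi$ and $v$, even a centralized one, converges to the true parameter for all such leaders with trajectory $v$.
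\end{prop}

\begin{proof}
Equation \eqref{leader} clearly holds, and $\F[d-\phi(v)\theta]=\nu-\Phi\theta\in L^2$. The function $y=\Phi\theta$ is in $L^2$, and $y$ and $\dot y$ are Lipschitz. Two applications of Barbalat's lemma give $y\to0$ and $\dot y\to0$. Thus $\phi(v)\theta=\dot y+y\to0$, and Assumption~\ref{a2} holds. Inequality \eqref{B} involves only $\phi$ and $v$, and it implies $\phi(v)\theta\in L^2$, so (B) is preserved. An estimator receives the same data from both leaders, so for $\theta\neq0$ it cannot converge to both parameters.
\end{proof}

This necessity statement uses the disturbance. It is not claimed for estimators that may rely on $d=0$.

\section{An application to multiple Euler--Lagrange systems}\label{s4}
\subsection{Problem formulation}
Let the followers be
\begin{equation}\label{EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\R^n ,
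\end{equation}
with smooth coefficients and the usual properties \cite{SL91}. The matrix $M_i$ is symmetric, bounded and uniformly positive definite, and $\dot M_i-2C_i$ is skew symmetric. Also, $M_ix+C_iy+G_i=Y_i(q_i,\dot q_i,x,y)\vartheta_i$ for all $x,y\in\R^n$, where $Y_i$ is known and smooth and $\vartheta_i$ is an unknown constant vector. The goal is to keep all states bounded and to drive $q_i-q_{N+1}$ and its derivative to zero.

\subsection{Observer-based control law}
We use the Slotine--Li law \cite{SL91} in the same way as \cite{WMZL}. Let $\phi$ be continuously differentiable. Choose $\alpha>0$ and symmetric positive definite matrices $K_i$ and $\Gamma_i$. Put
\[
\tilde q_i=q_i-E\hv_i,\qquad p_i=E\phi(\hv_i)\hw_i-\alpha\tilde q_i,\qquad s_i=\dot q_i-p_i ,
\]
and, with $Y_i=Y_i(q_i,\dot q_i,\dot p_i,p_i)$,
\begin{equation}\label{law}
\tau_i=-K_is_i+Y_i\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i .
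\end{equation}
The signal $\dot p_i$ is computed from \eqref{obs}. It contains $z_i$ but no derivative of $z_i$, so the law can be used on switching graphs.

\subsection{Stability analysis}
\begin{thm}\label{t2}
Under the hypotheses of Theorem~\ref{t1}, and with $\phi$ continuously differentiable, the solution of \eqref{obs}, \eqref{EL} and \eqref{law} is bounded on $[0,\infty)$ for all $q_i(0)$, $\dot q_i(0)$ and $\hat\vartheta_i(0)$. Moreover, $q_i-q_{N+1}\to0$ and $\dot q_i-\dot q_{N+1}\to0$.
\end{thm}

\begin{proof}
The observer does not depend on \eqref{EL}, so Theorem~\ref{t1} applies to it. With $\tilde\vartheta_i=\hat\vartheta_i-\vartheta_i$, the closed loop is
\[
M_i\dot s_i=-(C_i+K_i)s_i+Y_i\tilde\vartheta_i .
\]
The function $\frac12(s_i^TM_is_i+\tilde\vartheta_i^T\Gamma_i^{-1}\tilde\vartheta_i)$ has derivative $-s_i^TK_is_i$. So, on the interval of existence, $s_i$ and $\tilde\vartheta_i$ are bounded and $s_i$ is square integrable. Next,
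\[
\dot{\tilde q}_i+\alpha\tilde q_i=s_i+E\big(\chi_i\phi(\hv_i)\hw_i-\Phi_i\dot{\hw}_i-\rho_iz_i\big).
\]
By Step~3 above, the last term is bounded and tends to zero. Hence $q_i$, $\dot q_i$, $p_i$, $\dot p_i$, $Y_i$ and $\dot s_i$ are bounded, and the solution exists for all $t\ge0$. Barbalat's lemma gives $s_i\to0$, and therefore $\tilde q_i\to0$ and $\dot{\tilde q}_i\to0$. The result follows from $q_i-q_{N+1}=\tilde q_i+E\tv_i$ and Theorem~\ref{t1}(i).
\end{proof}

\section{An example}\label{s5}
The example is analytical. Let two followers switch arbitrarily between the chains $3\to1\to2$ and $3\to2\to1$, with
\[
H_1=\begin{bmatrix}1&0\\-4&4\end{bmatrix},\qquad H_2=\begin{bmatrix}4&-4\\0&1\end{bmatrix}.
\]
Assumption~\ref{a1} holds. Condition (A) fails, because $DH_1+H_1^TD>0$ requires $\delta_1>\delta_2$ and $DH_2+H_2^TD>0$ requires $\delta_2>\delta_1$. The two leaders below are polynomial and undisturbed, so they satisfy (B). In both cases let $v(0)\ne0$.

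First take the Van der Pol leader of \cite{WMZL},
\[
\dot v_1=\omega_1v_2,\qquad \dot v_2=-\omega_2v_1+\omega_3(1-v_1^2)v_2,\qquad \omega_1,\omega_2,\omega_3>0 .
\]
Its trajectory approaches a limit cycle around the origin. If $\theta\in\Sp$, then $\phi(v)\theta\to0$, so $\phi(x)\theta=0$ on the cycle. Evaluating this where the cycle crosses the two axes gives $\theta=0$. Hence both followers recover $v$ and all three parameters, for every switching signal.

Next take
\[
\dot v=\omega_1\col(-v_2,v_1)-\omega_2\|v\|^2v,\qquad \omega_2>0 .
\]
Here $\|v(t)\|^2=\|v(0)\|^2/(1+2\omega_2\|v(0)\|^2t)$. The regressor tends to zero, so no direction is persistently excited. Since $\|\phi(v)\theta\|^2=\theta_1^2\|v\|^2+\theta_2^2\|v\|^6$, we have $\Sp=\{\theta:\theta_1=0\}$. Both followers therefore learn the frequency $\omega_1$. If the model is parameterized by the single unknown $\omega_1=\omega_2$, then \eqref{exc} holds, which shows that \eqref{exc} is strictly weaker than PE.

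\section{Conclusion}\label{s6}
We have given a fully distributed learning-based observer for bounded, linearly parameterized nonlinear leaders. It works on every fixed digraph rooted at the leader, which answers the question raised in \cite{WMZL}. Under (A) or (B), it also works on arbitrarily switching digraphs that satisfy Assumption~\ref{a1}. It learns the parameter up to the subspace $\Sp$, and this is optimal for the admitted disturbances. We have not treated switching networks for which both (A) and (B) fail, networks that are only jointly connected, or leaders of which only an output is measured.

\end{document}
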